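# Stable MPC, Unstable Backpropagation: When Closed-Loop Gradients Explode and How to Prevent It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model predictive controller (MPC) can be tuned by backpropagating through its closed loop. We ask whether the terminal condition that stabilizes the closed loop also stabilizes the backpropagation. It does for horizon one, and for no longer horizon. We construct one stable linear plant with input bounds, and one family of exponentially stabilizing terminal weights, such that for every horizon $N\ge2$ the gradients grow exponentially with the task length, the local minimizers become dense in the parameter set, and the infinite-time cost is nowhere differentiable. We prove that such growth requires bounds that are predicted to be free and later become binding. Cycling the horizon with period $\kappa\ln\kappa$, where $\kappa$ bounds the ratio of terminal to stage cost, prevents it. This period is sharp to leading order.

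## I. Introduction

Differentiable optimization makes it possible to tune an MPC with gradient methods [2], [3]. The BP-MPC scheme of Zuliani, Balta, and Lygeros [1] does so for the cost of a closed-loop trajectory of length $T$. It propagates conservative Jacobians [4] through the successive MPC problems, and comes with a guarantee of convergence to a critical point. The guarantee has since been extended to uncertain models [5].

These results hold for fixed $T$, while $T$ is meant to be large enough for the plant to settle. The Jacobian recursion is a dynamical system in its own right, and its stability decides what happens as $T$ grows. We therefore ask: *if every candidate MPC is exponentially stabilizing, is the backpropagation recursion stable too?*

Chaotic dynamics are a known cause of exploding gradients [6]. Wang, Herbert, and Gao [7] relate rough policy landscapes to trajectories that separate faster than the cost is discounted. They prove Hölder estimates, show sharpness at one point of an example, and observe fractal landscapes numerically. Convex discounted problems can have chaotic optimal policies [8]. Without a terminal condition, even horizon-one linear MPC can emulate any saturated linear system [9]. None of these works treats an MPC with a stability certificate.

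For stabilizing MPC, the available results are positive. Karapetyan et al. [10] derive incremental stability from exponential stability on compact sets, assuming smoothness near the origin. Shima et al. [11] give matrix inequalities that suffice for contraction. Marino et al. [12] replace the constraints by smooth penalties and obtain practical contraction for long horizons, using the Riccati matrices of the predicted trajectory as a metric. One might thus expect a terminal condition and a long horizon to be enough. We show that, with hard bounds, they are not. Our contributions are as follows.

1. We bound the backpropagated Jacobians in terms of the number of *late activations* of input bounds, uniformly in the horizon.
2. We give a single example, with an exact model and no disturbances, in which the gradients explode for every $N\ge2$. The local minimizers become dense, and the limiting cost is nowhere differentiable. To our knowledge, this has not been shown for a stabilizing MPC at any horizon.
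3. We prove that a cyclic horizon with period at least $\kappa\ln\kappa$ always stabilizes the recursion, whereas a period $\kappa\ln\kappa-O(\kappa)$ may not.

Section II states the problem. Section III bounds the Jacobians, and Section IV contains the example. Section V treats cyclic horizons and equilibria in the interior of the constraints. Longer proofs are in the Appendix.

*Notation.* We write $\|x\|_Q^2=x^\top Qx$, $\mathbb Z_{[a,b]}$ for the integers in $[a,b]$, $|I|$ for the length of an interval, and $\tau^n$ for the $n$-th iterate of a map $\tau$. The letters $c,C$ denote positive constants whose value may change between occurrences.

## II. Problem formulation

### A. System dynamics and model predictive control

Consider the plant
$$\bar x_{t+1}=A\bar x_t+B\bar u_t,\qquad \bar u_t\in\mathcal U,$$
with $\bar x_0$ known. The set $\mathcal U$ is a product of nondegenerate closed intervals, possibly unbounded, each containing $0$. At time $t$ the controller solves
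$$
\begin{aligned}
V_t=\min\ \ &\|x_{N_t|t}\|_{P(p)}^2+\sum_{k=0}^{N_t-1}\Big(\|x_{k|t}\|_Q^2+\|u_{k|t}\|_{R(p)}^2\Big)\\
\text{s.t.}\ \ &x_{k+1|t}=Ax_{k|t}+Bu_{k|t},\quad x_{0|t}=\bar x_t,\quad u_{k|t}\in\mathcal U,
\end{aligned}\tag{1}
$$
and applies $\bar u_t=u_{0|t}$. We call the optimizer the *plan*. The horizon is $N_t=N-(t\bmod M)$, with $1\le M\le N$. Standard MPC is the case $M=1$, and $M>1$ gives the cyclic horizons of [13], [14].

The parameter $p$ lies in a compact interval $\mathscr P$. For vector parameters, our upper bounds apply to each direction separately. As in [1], the tuning objective is
$$\mathcal C_T(p)=\sum_{t=0}^T\|\bar x_t\|_Q^2 .$$

**Assumption 1.** The matrices $P(p)$ and $R(p)$ are polynomial in $p$. For some $\kappa>1$ and all $p\in\mathscr P$, we have $Q,R(p),P(p)\succ0$ and
$$A^\top P(p)A+Q\preceq P(p)\preceq\kappa Q .$$

The first inequality is the classical terminal condition for stable plants [15], and the second only defines $\kappa$. The zero input gives $V_t\le\|\bar x_t\|_P^2$. Shifting the plan and padding it with zeros gives $V_{t+1}\le V_t-\|\bar x_t\|_Q^2$. Hence
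$$\|\bar x_t\|_Q^2\le V_t\le\rho^{2t}V_0,\qquad \rho:=\sqrt{1-1/\kappa}.\tag{2}$$
The closed loop is therefore globally exponentially stable, uniformly in $p$, $N$, and $M$.

### B. Backpropagation

Problem (1) is always feasible, is strongly convex, and has linearly independent active constraints. Its primal and dual solutions are thus unique, and the regularity assumptions of [1] hold.

We call an input bound *binding* if its multiplier is strictly positive. Let $\sigma_{k|t}$ be the set of components of $u_{k|t}$ with a binding bound. The Jacobian selected in [1, Remark 1] is obtained by freezing these components, dropping all other bounds, and differentiating the resulting equality-constrained problem. With these derivatives, set $\Phi_t=A+B\,\partial_xu_{0|t}$ and $f_t=B\,\partial_pu_{0|t}$. BP-MPC computes
$$J_{t+1}=\Phi_tJ_t+f_t,\quad J_0=0,\qquad G_T=2\sum_{t=0}^T\bar x_t^\top QJ_t .\tag{3}$$
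The cost $\mathcal C_T$ is Lipschitz for each $T$, and $G_T(p)=\mathcal C_T'(p)$ for almost every $p$ ([1, Proposition 1] and [4, Theorem 1]).

## III. Bounding the closed-loop Jacobian

The proof of (2) only needs the shifted plan to be feasible. Derivatives, however, depend on the binding bounds of the optimal plan. This leads to the following notion.

**Definition 1.** A *late activation* occurs at time $t\ge1$ if $\sigma_{k|t}\not\subseteq\sigma_{k+1|t-1}$ for some $k\in\mathbb Z_{[0,N_{t-1}-2]}$. We denote by $m_t$ the number of times in $\mathbb Z_{[1,t-1]}$ at which one occurs.

Fix $L$ such that $\pm P'(p)\preceq LP(p)$ and $\pm R'(p)\preceq LR(p)$ on $\mathscr P$.

**Theorem 1.** Under Assumption 1, for all $t\ge1$,
$$\|J_t\|_Q\le L\sqrt{V_0}\;t\,\rho^{t-1}\kappa^{m_t/2}.$$

*Proof.* As in [12], we use Riccati matrices as a metric. Set $H_{N_t|t}=P$ and
$$\|\chi\|^2_{H_{k|t}}=\min_{\omega:\ \omega_i=0\ \forall i\in\sigma_{k|t}}\Big(\|\chi\|_Q^2+\|\omega\|_R^2+\|A\chi+B\omega\|^2_{H_{k+1|t}}\Big).\tag{4}$$
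Since $\omega=0$ is feasible, induction gives $Q\preceq H_{k|t}\preceq P$. For $k=0$ the minimizer is $\omega=\partial_xu_{0|t}\,\chi$, so
$$\|\Phi_t\chi\|^2_{H_{1|t}}\le\|\chi\|^2_{H_{0|t}}-\|\chi\|_Q^2\le\rho^2\|\chi\|^2_{H_{0|t}}.\tag{5}$$

Let $(\chi_k,\omega_k)$ be the derivative of the plan with respect to $p$, with $\bar x_t$ and the binding components held fixed. Then $\chi_0=0$ and $\chi_1=f_t$. Let $\mathcal E$ be the objective of (1) evaluated at $(\chi,\omega)$. Differentiate the stationarity condition and test it against $(\chi,\omega)$. By Cauchy–Schwarz,
$$\mathcal E=-\chi_{N_t}^\top P'x_{N_t|t}-\sum_k\omega_k^\top R'u_{k|t}\le L\sqrt{\mathcal EV_t}.$$
Together with (2) and (4), this yields
$$\|f_t\|_{H_{1|t}}\le\sqrt{\mathcal E}\le L\rho^t\sqrt{V_0}.\tag{6}$$

It remains to compare consecutive metrics. We always have $H_{0|t}\preceq\kappa Q\preceq\kappa H_{1|t-1}$. Suppose that no late activation occurs at $t$. The inequality $H_{k|t}\preceq H_{k+1|t-1}$ holds for $k=N_{t-1}-1$, where the right side is $P$. It propagates backwards through (4), because the minimization at time $t$ is over a subspace at least as large. In this case, therefore, $H_{0|t}\preceq H_{1|t-1}$.

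Let $b_t=\|J_t\|_{H_{1|t-1}}$. From (3), (5), and (6), we get $b_1\le L\sqrt{V_0}$ and
$$b_{t+1}\le\rho\,\kappa^{(m_{t+1}-m_t)/2}\,b_t+L\rho^t\sqrt{V_0}.$$
The claim follows by induction, since $\|J_t\|_Q\le b_t$. ∎

For $N=1$ no late activation is possible, so $J_t$ decays exponentially and $G_T$ is bounded in $T$. For other horizons, $m_t$ can be read off the multipliers that BP-MPC already computes.

## IV. Exploding gradients for every horizon $N\ge2$

### A. The example

Let $\eta>0$ be small and $\lambda=1-\eta$. The state is $x=(\xi,s)\in\mathbb R^5$, with $\xi=(z,y,v,w)$. The plant is
$$z^+=y,\qquad (y,v,w)^+=u,\qquad s^+=\lambda s,\qquad \mathcal U=\mathbb R\times\mathbb R_{\ge0}^2 .\tag{7}$$
Define
$$E=y-\eta z+2w,\qquad F=3z-y+v-4w,\qquad \ell(\xi)=E^2+F^2+w^2,$$
$$q(\xi)=\ell(\xi)+\eta(z^2-y^2)-\eta^2(y^2+v^2+w^2).$$
For $p\in\mathscr P=[1,2]$, the weights are $R=\eta^2I$ and
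$$\|x\|_Q^2=q(\xi)+s^2,\qquad \|x\|_{P(p)}^2=\|x\|_Q^2+(11+\eta)y^2-4p\,ys+\frac{17}{\eta}s^2 .\tag{8}$$
Only one off-diagonal entry of the symmetric matrix $P$ is tuned. Throughout, "$\eta$ small" means below a threshold that does not depend on $N$, $p$, or $\bar x_0$.

**Lemma 1.** For $\eta$ small, (7)–(8) satisfy Assumption 1.

*Proof.* From $y=E+\eta z-2w$ we get $y^2\le12\ell+3\eta^2z^2$. Hence $\ell+\eta(z^2-y^2)\ge\frac\eta2(\ell+z^2)$ for $\eta$ small. The linear map $\xi\mapsto(z,E,F,w)$ has an inverse bounded uniformly in $\eta$. Thus $q(\xi)\ge(c\eta-\eta^2)\|\xi\|^2$, and $Q\succ0$.

Next, $\|Ax\|_P^2=(9+\eta+\eta^2)y^2+(1+17/\eta)\lambda^2s^2\ge0$. It follows that
$$\|x\|_P^2-\|x\|_Q^2-\|Ax\|_P^2=(2-\eta^2)y^2-4pys+\big(17(2-\eta)-\lambda^2\big)s^2\ge(|y|-4|s|)^2 .$$
This proves the terminal condition and $P\succ0$. A finite $\kappa$ exists by compactness of $\mathscr P$. ∎

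**Theorem 2.** Fix $\alpha\in(0,1)$, and let $\eta$ be small enough, depending only on $\alpha$. Consider (7)–(8) with $M=1$, any horizon $N\ge2$, and any initial state with $\bar y_0\ne0$ and $\bar s_0>0$. There are $c,C>0$ and $T_0$ such that the following hold.

1. For all $p\in\mathscr P$ and $T\ge T_0$,
$$\|J_T\|\ge c\cdot1.4^T,\qquad \max\{|G_T|,|G_{T+1}|\}\ge c\cdot1.4^T .$$
2. For $T\ge T_0$, every subinterval of $\mathscr P$ of length $C\cdot1.05^{-T}$ contains a local minimizer of $\mathcal C_T$ in its interior.
3. The costs $\mathcal C_T$ converge uniformly to a continuous, nowhere differentiable function $\mathcal C_\infty$. In fact, at every $p\in\mathscr P$,
$$\limsup_{\tilde p\to p}\frac{|\mathcal C_\infty(\tilde p)-\mathcal C_\infty(p)|}{|\tilde p-p|^\alpha}=\infty .$$

By parts 2 and 3, the cost of the worst local minimizer tends to $\max_{\mathscr P}\mathcal C_\infty$. For long tasks, convergence to a critical point, or even to a local minimizer, can thus say nothing about the quality of the tuning.

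### B. Reduction to a tent map

**Lemma 2.** Let $\eta$ be small, $M=1$, $N\ge2$, and $\bar s_0>0$. There are $\delta\in(0,\eta^2)$ and $c_N>0$, depending only on $\eta$ and $N$, such that
$$\bar\xi_{t+1}=\Gamma_t\,\Xi(\zeta_t),\qquad\text{where }\ \Gamma_t=c_N\,p\,\bar s_t,\quad \zeta_t=\bar y_t/\Gamma_t .\tag{9}$$
The map $\Xi(\zeta)=(\zeta,\varphi(\zeta),v(\zeta),w(\zeta))$ is continuous. With
$$\theta_1=\frac{2}{3+3\delta-\eta},\qquad\theta_2=\frac{6}{3-\eta+\delta(6+\eta)},$$
it is given by the following table.

| Range | $\varphi$ | $v$ | $w$ | Binding in $u_{0\vert t}$ |
|---|---|---|---|---|
| $\zeta\le\theta_1$ | $\frac{2+\eta\zeta}{1+\delta}$ | $\varphi-3\zeta$ | $0$ | $w$ |
| $\theta_1<\zeta<\theta_2$ | $\frac{2+(3+\eta)\zeta}{2+\delta}$ | $0$ | $0$ | $v,w$ |
| $\zeta\ge\theta_2$ | $\frac{14-3(1-\eta)\zeta}{2+7\delta}$ | $0$ | $\frac{(12+2\eta)\zeta-6\varphi}{21}$ | $v$ |

At all later stages of the plan, $v>0$ and the bound on $w$ is binding.

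*Proof.* See Appendix A. ∎

Set $\tau=\varphi/\lambda$ and $g=q\circ\Xi$. Then
$$\zeta_{t+1}=\tau(\zeta_t),\qquad\|\bar x_{t+1}\|_Q^2=\Gamma_t^2\,g(\zeta_t)+\bar s_{t+1}^2 .\tag{10}$$
As $\eta\to0$, all coefficients converge uniformly in $\delta\in(0,\eta^2)$, and hence uniformly in $N$. We have $\theta_1\to2/3$ and $\theta_2\to2$. On the last two pieces, the limits of $(\tau,g)$ are, respectively,
$$\Big(1+\tfrac32\zeta,\ \ 2+\tfrac92\zeta^2\Big)\qquad\text{and}\qquad\Big(7-\tfrac32\zeta,\ \ 14+\tfrac32\zeta^2\Big).\tag{11}$$
The interval $K=[\tau^2(\theta_2),\tau(\theta_2)]$ converges to $[1,4]$. For $\eta$ small it lies to the right of $\theta_1$, contains $\theta_2$ in its interior, and
$$|\varphi'|\ge1.49,\qquad5\le g'\le20\qquad\text{on }K.\tag{12}$$
At a breakpoint, derivatives refer to the row of the table that contains it.

The maximum of $\tau$ is $\tau(\theta_2)$. On $(-\infty,\theta_2]$, the function $\tau(\zeta)-\zeta$ is smallest at $\theta_1$, where it tends to $4/3$. So $\tau(\zeta)\ge\zeta+1$ on this half-line for $\eta$ small. Consequently $\tau(K)=K$, and every bounded set is mapped into $K$ in finitely many steps.

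On $K$ the controller plans to use the input $v$ from the next step onwards, but never applies it. A late activation then occurs at every step.

Let $\beta=\lambda^2$, and define $\alpha_0$ by $\beta=1.05^{-\alpha_0}$. Note that $\alpha_0\to0$ as $\eta\to0$. By (10), the tail of the cost is governed by
$$W(\zeta)=\sum_{t\ge0}\beta^tg(\tau^t(\zeta)),\qquad\zeta\in K,$$
a series of the type introduced by Takagi [16]. The next lemma shows that $W$ has valleys at every scale.

**Lemma 3.** For $\eta$ small there are points $\zeta^-<\zeta^\circ<\zeta^+$ in $K$ with the following property. For each nondegenerate closed interval $Y\subseteq K$, there is $n$ such that $\tau^n(Y)=K$ and
$$W(\zeta)-W(\tilde\zeta)\ge(|Y|/4)^{\alpha_0}$$
whenever $\zeta,\tilde\zeta\in Y$ satisfy $\tau^n(\zeta)\in\{\zeta^-,\zeta^+\}$ and $\tau^n(\tilde\zeta)=\zeta^\circ$.

*Proof.* See Appendix B. ∎

### C. Proof of Theorem 2

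Choose $\eta$ so that the preceding statements hold, $\alpha_0<\alpha$, and $1.49\lambda\ge1.4$. Fix $t_0$ such that $\zeta_t\in K$ for all $t\ge t_0$ and $p\in\mathscr P$.

*Part 1.* With the binding sets frozen, (9) is linear in $(\bar y_t,\Gamma_t)$. Moreover, $\Gamma_t$ is proportional to $p$, and the $s$-component of $J_t$ is zero. Let $D_t$ be the $y$-component of $J_t$ minus $\bar y_t/p$. By (3), the $\xi$-component of $J_{t+1}$ equals $\bar\xi_{t+1}/p+\Xi'(\zeta_t)D_t$. Therefore $D_0=-\bar y_0/p\ne0$ and
$$D_{t+1}=\varphi'(\zeta_t)D_t,\qquad G_{t+1}-G_t=\tfrac2p\,q(\bar\xi_{t+1})+\Gamma_t\,g'(\zeta_t)D_t .\tag{13}$$
All three slopes of $\varphi$ are nonzero, so (12) gives $|D_t|\ge c\cdot1.49^t$, uniformly in $p$. Part 1 follows from (12) and (13), because $\Gamma_t\ge c\lambda^t$ and the states are bounded.

*Parts 2 and 3.* By (10), for $T\ge t_0$,
$$0\le\mathcal C_\infty-\mathcal C_T\le C\beta^T=C\,(1.05^{-T})^{\alpha_0}.\tag{14}$$
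This gives uniform convergence and continuity. Let
$$\psi(p)=\zeta_{t_0}=\tau^{t_0}\big(\bar y_0/(c_N\bar s_0p)\big).$$
Again by (10),
$$\mathcal C_\infty(p)=\mathcal C_{t_0}(p)+\sum_{t>t_0}\bar s_t^2+(c_N\bar s_{t_0}p)^2\,W(\psi(p)).\tag{15}$$

The map $\psi$ is continuous. On each of finitely many subintervals it has the form $a+b/p$ with $b\neq0$. Hence $|\psi(I)|\ge c|I|$ for every closed interval $I\subseteq\mathscr P$.

Apply Lemma 3 to $Y=\psi(I)$. Choose $p^\pm\in I$ with $\tau^n(\psi(p^\pm))=\zeta^\pm$. By the intermediate value theorem, some $p^\circ$ strictly between them satisfies $\tau^n(\psi(p^\circ))=\zeta^\circ$. Since $\mathcal C_{t_0}$ is Lipschitz and $W$ is bounded, (15) gives
$$\mathcal C_\infty(p^\pm)-\mathcal C_\infty(p^\circ)\ge2c|I|^{\alpha_0}-C|I|\ge c|I|^{\alpha_0}\tag{16}$$
for all sufficiently short $I$.

Let $|I|$ be a large enough constant multiple of $1.05^{-T}$, with $T$ large. Then (14) and (16) imply $\mathcal C_T(p^\pm)>\mathcal C_T(p^\circ)$. The minimum of $\mathcal C_T$ between $p^-$ and $p^+$ is thus attained at an interior point. This proves part 2.

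Finally, fix $p$ and let $I\ni p$ shrink. By (16), some $\tilde p\in\{p^+,p^\circ\}$ satisfies $|\mathcal C_\infty(\tilde p)-\mathcal C_\infty(p)|\ge\frac c2|I|^{\alpha_0}$, and $0<|\tilde p-p|\le|I|$. Since $\alpha_0<\alpha$, part 3 follows. ∎

**Remark 1.** The valleys become shallower as $N$ grows, but they can still trap a local method far from the optimum. Append the decoupled unconstrained loop $x^+=x/2+u$, with weights $(Q,R,P)=(1,p,4/3)$ and initial state $1$. Its cost is Lipschitz in $p$ uniformly in $T$, so the proof is unaffected. For every $N$, its closed-loop pole is at most $1/4$ at $p=1$ and at least $3/10$ at $p=2$. The limiting suboptimality of the worst local minimizer then stays bounded away from zero as $N\to\infty$.

## V. Extensions

### A. Stabilizing the recursion with a cyclic horizon

Theorem 1 suggests making late activations rare. A cyclic horizon does this while still solving (1) at every step.

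**Theorem 3.**

1. Let Assumption 1 hold and $N\ge M\ge\kappa\ln\kappa$. Then $J_t\to0$ exponentially, and
$$|G_T(p)|\le8\kappa^2L\,\|\bar x_0\|_{P(p)}^2\qquad\text{for all }T\text{ and }p .$$
In particular, $\mathcal C_\infty$ is Lipschitz.
2. Let $\kappa>7$ and $1\le M\le(\kappa-2)\ln\frac{\kappa-3}{4}$. There is an instance with $N=M+1$, satisfying Assumption 1 with this $\kappa$, for which $\|J_{jM}\|$ grows exponentially in $j$ at some $p$.

*Proof.* If $t$ is not a multiple of $M$, then $N_t=N_{t-1}-1$. The tail of the previous primal-dual solution then satisfies the optimality conditions at time $t$. By uniqueness, $\sigma_{k|t}=\sigma_{k+1|t-1}$. Hence $m_t\le(t-1)/M$, and Theorem 1 gives
$$\|J_t\|_Q\le L\sqrt{V_0}\;t\,\big(\rho\kappa^{1/(2M)}\big)^{t-1}.$$
Since $\rho<e^{-1/(2\kappa)}$, the base is less than one when $M\ge\kappa\ln\kappa$. Using (2),
$$|G_T|\le2LV_0\sum_{t\ge1}t\rho^t\le\frac{2LV_0}{(1-\rho)^2}\le8\kappa^2LV_0 .$$
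The functions $\mathcal C_T$ therefore share a Lipschitz constant, which passes to the limit. Part 2 is proved in Appendix C. ∎

Thresholds of the form $\kappa\ln\kappa$ are familiar for the prediction horizon of MPC without terminal conditions [17]. Here the state converges for every horizon, and the threshold concerns the period needed for its derivatives to converge. By Theorem 2, increasing $N$ is no substitute.

### B. Equilibria in the interior of the constraints

In (7) the equilibrium input lies on the boundary of $\mathcal U$, as it does for one-sided actuators. If it lies in the interior, then by (2) all bounds are inactive after a finite time, and Theorem 1 bounds $J_t$ uniformly in $t$. This agrees with [10]. The bound can, however, exceed any prescribed power of the inverse distance to the boundary.

**Proposition 1.** In the setting of Theorem 2, fix $N$ and $\bar x_0$, and relax the bounds to $v,w\ge-\varepsilon$. Then $\sup_t\|J_t\|\ge c\,\varepsilon^{-1/\alpha}$ for all $p\in\mathscr P$ and all small $\varepsilon>0$.

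*Proof.* The planned inputs and their multipliers are continuous, piecewise linear, and positively homogeneous in $(\bar y_t,\Gamma_t,\varepsilon)$. Let $\zeta_t$ range over a bounded set, and let $\varepsilon/\Gamma_t$ be small. Positive multipliers and strictly inactive bounds in Lemma 2 then remain so. The binding sets are thus those of one of the three rows of the table. If $\zeta_t\in\tilde K:=[0.8,4.1]$, it is one of the last two rows.

Let $d_t$ be the slope of $\varphi$ in that row. As in (10) and (13),
$$\zeta_{t+1}=\tau(\zeta_t)+O(\varepsilon/\Gamma_t),\qquad D_{t+1}=d_tD_t+O(\varepsilon).$$
For small $\varepsilon$, this gives $\zeta_{t_0}\in\tilde K$ and $|D_{t_0}|\ge c$.

By (11), for $\eta$ small $\tau$ maps $\tilde K$ into its interior. The orbit therefore stays in $\tilde K$ until a time $t_\varepsilon$ with $\lambda^{t_\varepsilon}\le C\varepsilon$. During this period $|D_{t+1}|\ge1.49|D_t|-C\varepsilon\ge1.4|D_t|$. The claim follows because $1.4\ge\lambda^{-1/\alpha}$. ∎

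Since $\eta^2\|u_{k|t}\|^2\le V_0$, both Theorem 2 and Proposition 1 remain true if $\mathcal U$ is intersected with a large enough box.

## VI. Conclusion

A Lyapunov terminal weight controls the closed-loop state of a linear MPC, but for $N\ge2$ it does not control the derivatives used to tune it. Late activations are the only obstruction. They can make the closed-loop cost nowhere differentiable, and a cyclic horizon of period $\kappa\ln\kappa$ makes them harmless.

Our lower bounds are worst-case constructions and do not indicate how often the effect occurs in applications. Our upper bounds assume a stable linear plant, an exact model, and input bounds only. State constraints and the successive linearization of [1] are left open.

## Appendix

### A. Proof of Lemma 2

Drop the index $t$ from the plan, so that $y_0=\bar y_t$ and $\xi_k=(y_{k-1},y_k,v_k,w_k)$ for $k\ge1$. The input cost cancels the last term of $q$, and the terms $\eta(z^2-y^2)$ telescope. Up to a constant, the objective of (1) is
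$$\sum_{k=1}^N\ell(\xi_k)+\delta_Ny_N^2-4\gamma_Ny_N,\qquad\delta_N=11,\quad\gamma_N=p\lambda^N\bar s_t .$$
Write $E_k,F_k$ for the values of $E,F$ at $\xi_k$. The necessary and sufficient optimality conditions are
$$E_k-F_k=\eta E_{k+1}-3F_{k+1}\quad(k<N),\qquad E_N-F_N=2\gamma_N-\delta_Ny_N,\tag{17}$$
$$0\le v_k\perp F_k\ge0,\qquad0\le w_k\perp2E_k-4F_k+w_k\ge0 .\tag{18}$$
The second factors in (18) are half the multipliers of the bounds.

For $k=N-1,\dots,1$, define
$$\delta_k=\frac{\eta^2\delta_{k+1}}{1+\delta_{k+1}}\in(0,\eta^2),\qquad\gamma_k=\frac{\eta\gamma_{k+1}}{1+\delta_{k+1}}>0 .$$
Set $\delta=\delta_1$ and $\Gamma_t=\gamma_1$. We construct a plan that satisfies (18) and
$$E_k-F_k=2\gamma_k-\delta_ky_k,\qquad k\in\mathbb Z_{[1,N]},\tag{19}$$
and check that it satisfies (17).

*First stage.* Take $\xi_1=\gamma_1\Xi(\zeta)$ with $\zeta=y_0/\gamma_1$. Substitution gives (19) for $k=1$ in each row of the table. We verify (18) after dividing by $\gamma_1$.

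- In the first row, $F=0$ and $v=2(1-\zeta/\theta_1)/(1+\delta)\ge0$. Also $E=2-\delta\varphi>0$.
- In the second row, $F=2(\zeta/\theta_1-1)/(2+\delta)>0$ and $2E-4F=12(1-\zeta/\theta_2)/(2+\delta)>0$.
- In the third row, $2E-4F+w=0$. The function $w$ is increasing and vanishes at $\theta_2$. The coefficients of the affine function $F$ tend to those of $1+\zeta/2$ as $\eta\to0$, so $F>0$ on $[\theta_2,\infty)$ for $\eta$ small.

The formulas agree at the breakpoints. Moreover, $\varphi\le\varphi(\theta_2)\le5$, so $y_1\le5\gamma_1$.

*Later stages.* For $k\in\mathbb Z_{[1,N-1]}$, set
$$y_{k+1}=\frac{2\gamma_{k+1}+\eta y_k}{1+\delta_{k+1}},\qquad v_{k+1}=y_{k+1}-3y_k,\qquad w_{k+1}=0 .$$
Then $F_{k+1}=0$ and
$$E_{k+1}=2\gamma_{k+1}-\delta_{k+1}y_{k+1}=\frac{2\gamma_k-\delta_ky_k}{\eta}.$$
The first equality gives (19) for all $k$. The second then gives (17).

It remains to check signs. Suppose $y_k\le5\gamma_k$. Since $\gamma_k\le\eta\gamma_{k+1}$, we get $y_{k+1}\le(2+5\eta^2)\gamma_{k+1}\le5\gamma_{k+1}$, so this bound holds for all $k$. For $\eta<1/15$ it follows that
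$$E_{k+1}\ge\gamma_k/\eta>0,\qquad v_{k+1}=E_{k+1}-(3-\eta)y_k\ge(1/\eta-15)\gamma_k>0 .$$
This proves (18) and identifies the binding bounds. ∎

### B. Proof of Lemma 3

*One deep valley.* The limiting map in (11) has the fixed point $14/5$, whose other preimage is $6/5$. It also has the period-two orbit $\{22/13,\,46/13\}$. These points solve nonsingular linear equations and lie in the interior of their pieces, so they persist for $\eta$ small. Let $\zeta^-,\zeta^\circ,\zeta^+$ be the continuations of $6/5$, $22/13$, and $14/5$.

As $\eta\to0$ we have $\beta\to1$, and (11) gives
$$(1-\beta)W(\zeta^\pm)\to\frac{644}{25}>25,$$
$$(1-\beta)W(\zeta^\circ)=\frac{g(\zeta^\circ)+\beta g(\tau(\zeta^\circ))}{1+\beta}\to\frac{4028}{169}<24 .$$
For $\eta$ small we may therefore assume
$$W(\zeta^\pm)-W(\zeta^\circ)\ge2001,\qquad1.05\,\beta\ge1.04,\qquad1.05^2|K|\le4 .\tag{20}$$

*Growth of intervals.* We use the standard covering argument for tent maps with slope above $\sqrt2$ (see, e.g., [18]). Let $Z\subseteq K$ be a closed interval. By (12), $|\tau(Z)|\ge1.49|Z|$ if $\theta_2\notin Z$, and $|\tau(Z)|\ge1.49|Z|/2$ in any case.

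If $\theta_2$ belongs to both $Z$ and $\tau(Z)$, then $\tau(Z)\supseteq[\theta_2,\tau(\theta_2)]$ and so $\tau^2(Z)=K$. Otherwise,
$$|\tau^2(Z)|\ge\tfrac12\,1.49^2\,|Z|\ge1.05^2|Z| .$$
Hence there is a smallest $n$ with $\tau^n(Y)=K$. For $k<n$, apply the two-step growth from time $k$ up to time $n-2$ or $n-1$. With (20), this gives
$$|\tau^k(Y)|\le4\cdot1.05^{k-n},\tag{21}$$
which also holds for $k=n$.

*Pulling the valley back.* Let $\zeta,\tilde\zeta$ be as in the statement. Split the series for $W$ after $n$ terms. By (12), (20), and (21),
$$W(\zeta)-W(\tilde\zeta)\ge2001\beta^n-80\sum_{k<n}\beta^k\,1.05^{k-n}\ge\beta^n\Big(2001-\frac{80}{1.05\beta-1}\Big)\ge\beta^n .$$
Finally, (21) with $k=0$ gives $\beta^n=(1.05^{-n})^{\alpha_0}\ge(|Y|/4)^{\alpha_0}$. ∎

### C. Proof of Theorem 3, part 2

Set
$$a=\sqrt{1-\tfrac1{\kappa-1}},\qquad h=\kappa-\tfrac12,\qquad\nu=1+ha^2,\qquad b=(1,\sqrt\nu)^\top .$$
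Then $\kappa-1<\nu<h$. Let $O$ be the planar rotation by $\pi/(2M)$, let $S$ be the cyclic shift on $\mathbb R^M$, and let $e_i$ denote the standard basis vectors. The state is $x=(\xi,s)\in\mathbb R^2\times\mathbb R^M$, and the plant is
$$\xi^+=aO\xi+b\,u^{(1)}+Oe_2\,u^{(2)},\qquad s^+=aSs,\qquad u\ge0 .$$
It starts from $\bar s_0=e_1$ and $\bar\xi_0=a^{-M}(I-O^M)^{-1}b$. For $p\in[-1,1]$, take $R=\varepsilon I$ and
$$\|x\|_Q^2=\|\xi\|^2+2\xi^\top Zs+\Lambda\|s\|^2,$$
$$\|x\|_P^2=h\|\xi\|^2+2\xi^\top\big(Z_N+p\,Oe_1\bar s_{M+1}^\top\big)s+h\Lambda\|s\|^2 .$$

The constant $\Lambda$ does not affect the plans and is chosen last. Without the cross terms, $A^\top PA+Q=\nu Q\prec hQ=P\prec\kappa Q$. After rescaling $s$ by $\sqrt\Lambda$, the cross terms are $O(\Lambda^{-1/2})$. Assumption 1 therefore holds for large $\Lambda$, whatever $\varepsilon>0$, $Z$, and $Z_N$ are.

*The nominal trajectory.* Consider the plan with $u^{(1)}_{M-1|0}=u^{(2)}_{M|0}=1$ and all other inputs zero. The matrix $[\,b\ \ Oe_2\,]$ is invertible, so the inputs are in affine bijection with $(\xi_1,\dots,\xi_{M+1})$. The vectors $Z\bar s_1,\dots,Z\bar s_M$ and $Z_N\bar s_{M+1}$ can be assigned freely, since $\bar s_1,\dots,\bar s_M$ form a basis. We can thus prescribe the gradient of the objective with respect to the inputs at this plan.

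At $p=0$, choose this gradient to be zero in the two positive inputs and one in all others. The plan is then optimal and strictly complementary. Within a cycle the closed loop follows it, so $\bar x_M=a^M\bar x_0$. By positive homogeneity, cycle $j$ is the first cycle scaled by $a^{jM}$.

Strict complementarity holds at all times, so $J_t$ is the classical derivative. Its $s$-component is zero, and its $\xi$-component obeys
$$J_{(j+1)M}=\Psi J_{jM}+a^{jM}f\tag{22}$$
for a fixed matrix $\Psi$ and vector $f$.

With the binding inputs frozen, $e_1^\top O^\top\xi_{M+1}$ equals $a\,u^{(1)}_{M-1|0}$ plus a constant. Thus $p$ only adds a linear cost on this input. The Hessian in the two free inputs is positive definite, so $\partial_pu^{(1)}_{M-1|0}\ne0$. Hence $f$ is a nonzero multiple of $b$.

*The unstable eigenvalue.* We have $\Psi\chi=\chi_M$, where $\chi_M=a^MO^M\chi+b\omega_1$ and $(\omega_1,\omega_2)$ minimizes
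$$\|\chi_M\|^2+h\|a\chi_M+e_2\omega_2\|^2+\varepsilon(\omega_1^2+\omega_2^2).$$
This problem does not involve $Z$ or $Z_N$, and it remains strictly convex at $\varepsilon=0$. There, eliminating $\omega_2$ leaves $\chi_M^\top\operatorname{diag}(\nu,1)\chi_M$. Minimizing over $\omega_1$ gives
$$\lim_{\varepsilon\to0}\Psi=\frac{a^M}{2}\begin{bmatrix}1&-1/\sqrt\nu\\-\sqrt\nu&1\end{bmatrix}\begin{bmatrix}0&-1\\1&0\end{bmatrix}=\frac{a^M}{2\sqrt\nu}\begin{bmatrix}-1\\\sqrt\nu\end{bmatrix}b^\top .$$
The limit has left eigenvector $b^\top$, with the simple eigenvalue $\mu_0=a^M(\nu-1)/(2\sqrt\nu)$. By the hypothesis on $M$,
$$\mu_0^2>a^{2M}\,\frac{\nu-2}{4}>e^{-M/(\kappa-2)}\,\frac{\kappa-3}{4}\ge1 .$$

For small $\varepsilon$, the matrix $\Psi$ therefore has an eigenvalue $\mu>1$ with a left eigenvector $l^\top$ satisfying $l^\top b\ne0$. From (22) and $J_0=0$,
$$l^\top J_{jM}=l^\top f\;\frac{\mu^j-a^{jM}}{\mu-a^M},$$
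which grows exponentially. ∎

## References

[1] R. Zuliani, E. C. Balta, and J. Lygeros, "BP-MPC: Optimizing the closed-loop performance of MPC using backpropagation," arXiv:2312.15521.

[2] B. Amos, I. Jimenez, J. Sacks, B. Boots, and J. Z. Kolter, "Differentiable MPC for end-to-end planning and control," *NeurIPS*, 2018.

[3] A. Agrawal, S. Barratt, S. Boyd, and B. Stellato, "Learning convex optimization control policies," *Learning for Dynamics and Control*, 2020.

[4] J. Bolte and E. Pauwels, "Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning," *Mathematical Programming*, vol. 188, 2021.

[5] R. Zuliani, E. C. Balta, and J. Lygeros, "Policy optimization with differentiable MPC: Convergence analysis under uncertainty," arXiv:2601.01940, 2026.

[6] L. Metz, C. D. Freeman, S. S. Schoenholz, and T. Kachman, "Gradients are not all you need," arXiv:2111.05803, 2021.

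[7] T. Wang, S. Herbert, and S. Gao, "Fractal landscapes in policy optimization," *NeurIPS*, 2023.

[8] M. Boldrin and L. Montrucchio, "On the indeterminacy of capital accumulation paths," *Journal of Economic Theory*, vol. 40, 1986.

[9] J. Löfberg, "The global asymptotic stability problem for linear MPC is undecidable," arXiv:2609.09930, 2026.

[10] A. Karapetyan, E. C. Balta, A. Iannelli, and J. Lygeros, "Closed-loop finite-time analysis of suboptimal online control," arXiv:2312.05607.

[11] R. Shima, A. Gokhale, A. Davydov, and F. Bullo, "Regularized model predictive control via contractivity and implicit Lur'e analysis," arXiv:2607.00383, 2026.

[12] A. Marino, V. Modugno, and M. Cognetti, "Stable transformer-actor-critic model predictive control: A contraction analysis approach," arXiv:2606.20197, 2026.

[13] M. Kögel and R. Findeisen, "Stability of NMPC with cyclic horizons," *IFAC Symposium on Nonlinear Control Systems*, 2013.

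[14] S. Wildhagen, M. A. Müller, and F. Allgöwer, "Economic MPC using a cyclic horizon with application to networked control systems," arXiv:1902.08132, 2019.

[15] J. B. Rawlings and K. R. Muske, "The stability of constrained receding horizon control," *IEEE Transactions on Automatic Control*, vol. 38, 1993.

[16] T. Takagi, "A simple example of the continuous function without derivative," *Proceedings of the Physico-Mathematical Society of Japan*, vol. 1, 1903.

[17] L. Grüne, J. Pannek, M. Seehafer, and K. Worthmann, "Analysis of unconstrained nonlinear MPC schemes with time varying control horizon," *SIAM Journal on Control and Optimization*, vol. 48, 2010.

[18] K. M. Brucks and H. Bruin, *Topics from One-Dimensional Dynamics*. Cambridge University Press, 2004.
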